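# A Short Convergence Proof for the Approximation of the ε-Efficient Set of an MOP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schütze, Coello Coello and Talbi proved that a simple archive converges to the set of ε-efficient solutions of a continuous multi-objective optimization problem, in the Hausdorff distance and with probability one. They assume a compact domain, a search process that almost surely visits every neighborhood, and four regularity conditions. We give a short, self-contained proof in which a single finite cover of the domain bounds both halves of the Hausdorff distance. It uses only two of the four conditions, and examples show that neither of these two can be deleted.

**Key-words:** multi-objective optimization, ε-efficient solutions, archiving, stochastic search, Hausdorff convergence.

## 1 Introduction

The study of ε-efficient solutions of multi-objective optimization problems (MOPs) goes back at least to Loridan [1] and White [7]. To approximate the whole set of such solutions, Schütze, Coello Coello and Talbi [3] proposed to store every generated point that is not −ε-dominated by another one. Their main result, [3, Theorem 3.10], gives conditions under which these archives converge. Archivers of bounded size were studied later ([4], [5]); see also the monograph [6].

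The proof in [3] first determines the closure, the interior and the boundary of the target set, and shows that the interior is dense in it ([3, Lemma 3.6]). It then treats the two semi-distances separately. Both are handled point by point, and the passage to uniform bounds is left implicit.

Our aim is a simpler proof of the full theorem. A generated point of the target set stays in the archive forever. From then on it approximates the points near it and excludes the points that it −ε-dominates. By compactness, finitely many such points approximate or exclude every point of the domain, and this bounds both semi-distances at once. No description of the closure, interior or boundary is needed, and two of the original assumptions are never used.

Several ingredients are taken from earlier work. The permanence of generated target points and the use of a common descent direction appear in [3], and the direction itself comes from [2]. In the proof of [4, Theorem 3.2], which concerns a discretized archiver and distances in objective space, permanent archive members already serve both to approximate and to exclude. There they are obtained by counting replacements and by appealing to the topological lemma of [3]. What we add is the single cover, which produces them directly. We know of no simpler proof, but we have not examined the proofs in [5] and [6].

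Section 2 fixes the notation, and Section 3 contains the theorem and its proof. Section 4 gives three examples on the assumptions, which the proof does not need. Section 5 concludes.

## 2 Background

Throughout, $Q\subset\mathbb R^n$ is nonempty and compact, $F=(f_1,\dots,f_k):\mathbb R^n\to\mathbb R^k$ is continuous, and $\epsilon\in[0,\infty)^k$. The problem is

$$\min_{x\in Q}F(x).\tag{MOP}$$

For vectors, $\le_p$ and $<_p$ mean that $\le$, respectively $<$, holds in every component. We write $\overline A$ for the closure of $A$, and $B_\delta(x)$ for the open ball of radius $\delta$ about $x$.

**Definition 2.1** Let $x,y\in Q$.

(a) $y$ *dominates* $x$ if $F(y)\le_pF(x)$ and $F(y)\ne F(x)$. The *Pareto set* $P_Q$ consists of the points of $Q$ that no point of $Q$ dominates.

(b) $y$ *−ε-dominates* $x$, written $y\prec_{-\epsilon}x$, if $F(y)+\epsilon\le_pF(x)$ and $F(y)+\epsilon\neq F(x)$.

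(c) $x$ is a *−ε weak Pareto point* if no $z\in Q$ satisfies $F(z)+\epsilon<_pF(x)$. For $\epsilon=0$ we say *weak Pareto point*.

**Definition 2.2** The *Hausdorff distance* of $A,B\subset\mathbb R^n$ is

$$d_H(A,B)=\max\Big\{\sup_{a\in A}\inf_{b\in B}\|a-b\|,\ \sup_{b\in B}\inf_{a\in A}\|a-b\|\Big\}.$$

If $F$ is differentiable at $x$, let $q(x)$ be the vector of least Euclidean norm in the convex hull of $\nabla f_1(x),\dots,\nabla f_k(x)$. It has the following descent property ([2]):

$$q(x)\ne0\quad\Longrightarrow\quad F(x-tq(x))<_pF(x)\ \text{ for all small }t>0.\tag{1}$$

Indeed, the function $t\mapsto\|q(x)+t(\nabla f_i(x)-q(x))\|^2$ on $[0,1]$ is minimal at $0$. Hence $\langle\nabla f_i(x),q(x)\rangle\ge\|q(x)\|^2>0$ for every $i$.

As in [3], the search produces populations $P_l\subset Q$ and archives $A_l$ by the following scheme.

**Algorithm 1** (generic stochastic search)

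1. Draw $P_0$ at random and set $A_0=\mathit{ArchiveUpdate}(P_0,\emptyset)$.
2. For $l=0,1,2,\dots$, set $P_{l+1}=\mathit{Generate}(P_l)$ and $A_{l+1}=\mathit{ArchiveUpdate}(P_{l+1},A_l)$.

## 3 The Archiving Strategy

We recall the target set and the assumptions, prove one lemma, and deduce the convergence.

**Definition 3.1** ([3]) The target set is

$$E=P_{Q,\epsilon}:=\{x\in Q:\ y\not\prec_{-\epsilon}x\ \text{ for all }y\in Q\},$$

and the archiver is

$$\mathit{ArchiveUpdate}(P,A):=\{x\in P\cup A:\ y\not\prec_{-\epsilon}x\ \text{ for all }y\in P\cup A\}.\tag{2}$$

We use two assumptions from [3] and keep their labels.

**(A2)** Every −ε weak Pareto point lies in $\overline E$.

**(A3)** If $x\in Q$ and $F(x)=F(y)+\epsilon$ for some $y\in P_Q$, then $x$ is an interior point of $Q$, $F$ is differentiable at $x$, and $q(x)\neq0$.

**Lemma 3.2** *Assume (A2) and (A3). Let $S$ be a dense subset of $Q$, and put $D=S\cap E$. Then:*

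*(a) $\overline E\subset\overline D$.*

*(b) For every $x\in Q\setminus\overline E$ there is an $s\in D$ with $F(s)+\epsilon<_pF(x)$.*

*Proof:* (a) Let $x\in E$. It suffices to find a set $V\subset E$, open in $Q$, with $x\in\overline V$, because then $x\in\overline{S\cap V}\subset\overline D$. The set $K=F(Q)+\epsilon+[0,\infty)^k$ is closed, since $F(Q)$ is compact.

If $F(x)\notin K$, take $V=\{z\in Q:F(z)\notin K\}$.

Otherwise $F(y)+\epsilon\le_pF(x)$ for some $y\in Q$. Since $x\in E$, equality holds. Moreover $y\in P_Q$, since a point dominating $y$ would −ε-dominate $x$. Take $V=\{z\in Q:F(z)<_pF(x)\}$. Then $x\in\overline V$ by (A3) and (1). Also $V\subset E$, since a point that −ε-dominates a member of $V$ would −ε-dominate $x$.

(b) By (A2), the set $W=\{y\in Q:F(y)+\epsilon<_pF(x)\}$ contains a point $y$. Let $p$ minimize $f_1+\dots+f_k$ on the compact set $\{z\in Q:F(z)\le_pF(y)\}\subset W$. A point that −ε-dominates $p$ would lie in this set and have a smaller sum, so $p\in E$. Thus $W$ is open in $Q$ and meets $E$. By (a), it meets $D$. ∎

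**Theorem 3.3** *Let $Q$ be nonempty and compact, let $F$ be continuous, let $\epsilon\in[0,\infty)^k$, and assume (A2) and (A3). Suppose that*

$$\mathbb P\big(\exists\, l:\ P_l\cap B_\delta(x)\cap Q\neq\emptyset\big)=1\qquad\text{for all }x\in Q,\ \delta>0.\tag{3}$$

*Then Algorithm 1 with the archiver (2) satisfies*

$$\lim_{l\to\infty}d_H(P_{Q,\epsilon},A_l)=0\quad\text{with probability one.}$$

*Proof:* Apply (3) to the countably many balls with rational radius and center in a fixed countable dense subset of $Q$. It follows that $S=\bigcup_lP_l$ is dense in $Q$ with probability one. Fix a run for which this holds, put $D=S\cap E$, and let $\delta>0$.

By Lemma 3.2, the open sets

$$U_s=B_\delta(s)\ \cup\ \{x\in\mathbb R^n:F(s)+\epsilon<_pF(x)\},\qquad s\in D,$$

cover $Q$. Choose a finite set $T\subset D$ with $Q\subset\bigcup_{s\in T}U_s$. Every point of $T$ is generated at some step, and (2) never rejects or removes a point of $E$. Hence, for all large $l$,

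$$T\subset E\cap A_l.$$

For such an $l$, let $x\in E\cup A_l$ and choose $s\in T$ with $x\in U_s$. Then $s\not\prec_{-\epsilon}x$. For $x\in E$ this is the definition of $E$, and for $x\in A_l$ it follows from (2) because $s\in A_l$. Therefore $x\in B_\delta(s)$.

So every point of $E\cup A_l$ is within $\delta$ of a point of $E\cap A_l$. This gives $d_H(E,A_l)\le\delta$ for all large $l$. ∎

**Remark 3.4** (a) Theorem 3.3 contains [3, Theorem 3.10]. That theorem has the same conclusion under (3) and the hypotheses of [3, Lemma 3.6]. These are (A2), (A3) and two further conditions: (A1), that all weak Pareto points lie in $P_Q$, and the requirement that $q\neq0$ on the boundary of $P_{Q,\epsilon}$. The differentiability in (A3) is part of the setting of [3], where it is needed to define $q$.

(b) The proof applies to any archives $A_l\subset Q$ with two properties: generated points of $E$ are kept forever, and no member of an archive −ε-dominates another.

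## 4 Examples

The first example shows that Theorem 3.3 applies to more problems than the original statement. The other two show that neither (A2) nor (A3) can be deleted from it.

### 4.1 Example 1

Let $Q=[0,1]^2$, $F(x)=x$ and $\epsilon=(\frac14,\frac14)$. Then $P_Q=\{(0,0)\}$ and

$$E=\{x\in Q:\min(x_1,x_2)<\tfrac14\}\cup\{(\tfrac14,\tfrac14)\}.$$

The −ε weak Pareto points are those with $\min(x_1,x_2)\le\frac14$, so (A2) holds. Condition (A3) concerns only the interior point $(\frac14,\frac14)$, where $q=(\frac12,\frac12)$. Thus Theorem 3.3 applies to every search satisfying (3). However, (A1) fails, because $(0,1)$ is a weak Pareto point outside $P_Q$.

### 4.2 Example 2

Add the isolated point $z=(\frac14,2)$ to the domain of Example 1. The points that −ε-dominate $z$ are exactly those of the edge $\{0\}\times[0,1]$. The sets $P_Q$ and $E$ are unchanged and (A3) still holds, but (A2) fails at $z$.

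Let $P_0=\{z\}$, and let each later population be one independent uniform point of the square. Then (3) holds. Almost surely the edge is never hit, so $z\in A_l$ and $d_H(E,A_l)\ge1$ for all $l$.

### 4.3 Example 3

This is an explicit variant of [3, Example 3.8]. Let $k=1$, $Q=[0,2]$, $F(x)=x(3-x)$ and $\epsilon=2$. Then $E=[0,1]\cup\{2\}$, and this is also the set of −ε weak Pareto points. So (A2) holds, while (A3) fails at the endpoint $2$.

Let $P_0=\{0\}$, and let each later population be one independent uniform point of $Q$. Then (3) holds. The point $0$ keeps all of $(1,2)$ out of the archive, and almost surely $2$ is never generated. Hence $A_l\subset[0,1]$ and $d_H(E,A_l)\ge1$ for all $l$.

## 5 Conclusion and Future Work

For a continuous MOP on a compact domain, we have derived the convergence theorem of [3] from one finite cover, using only (A2), (A3) and the sampling condition (3). The argument gives no rate of convergence. It would be interesting to find quantitative forms of these assumptions that bound the size of the cover and the time needed to generate its points.
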